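# Sharp Feasibility Exponent for the Half-Space Relaxation Projection Method on Normalized Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The half-space relaxation projection method for the multiple-set split feasibility problem treats its two families of constraints differently. It corrects only the farthest half-space of the first family, with weight $\lambda_1$, and it averages over the second family, with weight $\lambda_2$. We ask how infeasible its $n$-th iterate can be when the anchor weights are $1/(n+1)$ and the step parameters $\beta,\rho$ are constant. Suppose that $AA^*=I$, that the first family has unit subgradients, and that the second is described by distance functions. We prove that the constraint violation is $O(n^{\gamma-1/2})$, and $O(n^{\gamma-1})$ if the limit has Lagrange multipliers, where
$$\gamma=\frac{\beta\rho\lambda_1}{2(4-\beta\rho\lambda_2)}.$$
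Both exponents are optimal in the worst case, for all admissible parameters. In dimension $d$, if $A$ is onto and the subgradient norms are bounded above and away from zero, multipliers give the rate $O(1/n)$ without any error bound for the intersection. The worst-case constant in this rate is exponential in $d$.

**Keywords:** multiple-set split feasibility problem; half-space relaxation; Halpern iteration; last iterate; worst-case rate

**MSC:** 47J25; 65K10; 90C25

## 1. Introduction

### 1.1. Half-Space Relaxation Projection Method

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Let $c_1,\dots,c_N$ and $q_1,\dots,q_M$ be continuous convex functions on $H_1$ and $H_2$, respectively, and put $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$. The multiple-set split feasibility problem of Censor et al. [1] asks for a point of
$$\Omega=\bigcap_iC_i\cap\bigcap_jA^{-1}(Q_j).$$
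We assume that $\Omega\neq\emptyset$.

For one pair of sets, Yang [2] replaced the sets by half-spaces, and López et al. [3] gave a step size that does not involve $\|A\|$. Taddele et al. [4] combined these ideas with an anchor $u$ and a selection rule. We study their algorithm (HSRPA) with the classical anchor weights and constant parameters. Given $u,x_1\in H_1$, put
$$z_n=\frac{n}{n+1}x_n+\frac1{n+1}u .$$
Choose $\xi_{i,n}\in\partial c_i(z_n)$ and $\xi'_{j,n}\in\partial q_j(Az_n)$, and form
$$C_{i,n}=\{x:c_i(z_n)+\langle\xi_{i,n},x-z_n\rangle\le0\},\qquad Q_{j,n}=\{y:q_j(Az_n)+\langle\xi'_{j,n},y-Az_n\rangle\le0\}.$$
(The definitions in [4] linearize at $x_n$, while the convergence proof and Example 1 there use $z_n$. We follow the latter.) Let $C_{i_n,n}$ be farthest from $z_n$ among the $C_{i,n}$, and put
$$\hat g_n=(I-P_{C_{i_n,n}})z_n,\qquad \hat h_{j,n}=(I-P_{Q_{j,n}})Az_n .$$
The next iterate is
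$$x_{n+1}=z_n-\beta\sum_{j}\delta_j\tau_{j,n}\big(\lambda_1\hat g_n+\lambda_2A^*\hat h_{j,n}\big),\qquad \tau_{j,n}=\frac\rho2\,\frac{\|\hat g_n\|^2+\|\hat h_{j,n}\|^2}{\|\hat g_n\|^2+\|A^*\hat h_{j,n}\|^2}.\tag{1}$$
If the denominator vanishes, the corresponding term is zero and we set $\tau_{j,n}=\rho/2$. The weights are positive, with $\lambda_1+\lambda_2=\sum_j\delta_j=1$. The admissible parameters are
$$0<\beta<1,\qquad 0<\rho<4\lambda_{\min}/\lambda_{\max}.\tag{2}$$
If the subdifferentials are bounded on bounded sets, then $x_n$ and $z_n$ converge strongly to $\bar x=P_\Omega u$ ([4], Theorem 1).

### 1.2. Constraint Violation of the Last Iterate

The anchor disturbs all $N$ constraints of the first family at each step, but only one of them is corrected. How much violation can accumulate? We measure it by
$$R(x)=\Big[\max_i c_i(x)_+^2+\sum_j\delta_j\,q_j(Ax)_+^2\Big]^{1/2},$$
where $t_+=\max\{t,0\}$. The size of the data is measured by
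$$D=\max\{\|x_1-\bar x\|,\|u-\bar x\|\},\qquad \Lambda=\inf\{L\ge0:\langle u-\bar x,x-\bar x\rangle\le L\,R(x)\ \text{for all }x\}.$$
The number $\Lambda$ is finite whenever the problem of projecting $u$ onto $\Omega$ has Lagrange multipliers.

Two known results suggest the answer $O(1/n)$. The first is the $O(1/n)$ residual bound for Halpern's iteration with a nonexpansive map [5,6]. It does not apply here, since the step in (1) can jump when the farthest half-space changes.

The second concerns the coordinate constraints $x^{(i)}\le0$, with full projections and no second family. For $u\ge0$ and $x_1=0$, the vectors $(n+1)z_n$ then follow the greedy rule of the bamboo garden trimming problem [7]. Kuszmaul's theorem [8] gives $R(z_n)\le4\Lambda/(n+1)$ in this case, for every $N$.

Less is known for general geometry. Barros et al. [9] obtain rates for projection-based Halpern schemes under a Hölder error bound. For homogeneous linear equations, the anchored farthest projection is the relaxed greedy algorithm of Barron et al. [10], whose norm estimate gives $R(z_n)=O(n^{-1/2})$ when $\Lambda<\infty$. Without an anchor, Zamani and Glineur [11] showed that the last iterate of Polyak's subgradient method has exact worst-case order $n^{-1/4}$.

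To describe our results, put
$$a=\frac{\beta\rho\lambda_1}{2},\qquad b=\frac{\beta\rho\lambda_2}{2},\qquad \gamma=\frac{a}{2(2-b)}.$$
By (2), $0<a,b<1$, so $0<\gamma<1/2$. The hypotheses below are specified in Definition 1.

- For normalized runs, $R(z_n)\le K\min\{D\sqrt n,\Lambda+D\}\,n^{\gamma-1}$, where $K$ depends only on the parameters (Theorem 1). No smaller exponent than $\gamma$ works (Theorem 3).
- For regular runs in dimension $d$, $R(z_n)\le K^d(\Lambda+D)/n$, and the rate $O(1/n)$ holds exactly when $\Lambda<\infty$ (Theorem 2). Exponential growth in $d$ is unavoidable (Theorem 4).

Thus the bound suggested by [5,6,8] fails uniformly in the dimension. The loss also depends on $\lambda_2$, although the second family contributes only a smooth term.

The closest earlier work in technique is [11–13]. Comparing an iterate with weighted averages of earlier ones is an idea of Shamir and Zhang [12] and Zamani and Glineur [13]. Step 1 in the proof of Theorem 3 adapts the triangular examples of [11,13,14]. The dependence of last iterates on the dimension was raised, for predetermined step sizes, by Koren and Segal [15]. We also recall a preprint [16] that finds a linear dependence for constant steps; we do not use it.

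Section 2 contains the rescaling and three lemmas. Section 3 proves the upper bounds, Section 4 constructs the worst-case examples, and Section 5 concludes.

## 2. Preliminary

Let $C$ be closed and convex and let $p=(I-P_C)z$. Since $\langle p,P_Cz-y\rangle\ge0$ for $y\in C$, we have
$$\langle p,z-x\rangle\ge\langle p,\;p-(x-y)\rangle\qquad\text{for all }x\text{ and all }y\in C.\tag{3}$$
In particular, the left side is at least $\|p\|(\|p\|-\operatorname{dist}(x,C))$.

**Definition 1.** *Let $0<\nu\le1$. A run of HSRPA is **$\nu$-regular** if*

*(i) $\|\xi_{i,n}\|$ and $\|\xi'_{j,n}\|$ lie in $[\nu,1]$ whenever the corresponding constraint is violated at $z_n$;*

*(ii) $\nu\|y\|\le\|A^*y\|\le\|y\|/\nu$ for all $y\in H_2$.*

*It is **normalized** if it is $1$-regular and $(q_j)_+=\operatorname{dist}(\cdot,Q_j)$ for every $j$.*

Multiplying a constraint function by a positive number does not change the algorithm. After such a scaling, a finite-dimensional run is $\nu$-regular for some $\nu$ if $A$ is onto and each function is negative somewhere. No common Slater point is needed.

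In a normalized run $AA^*=I$, and each $c_i$ may be an affine function or a distance function. It may also be $(\|x\|_1-t)/\sqrt s$ on $\mathbb R^s$, with subgradients in $\{\pm1\}^s/\sqrt s$. Hence the signal recovery model of ([4], Section 4.1) is covered when it is consistent and $A$ has orthonormal rows.

From now on the run is $\nu$-regular. The letter $K$ denotes positive constants that depend only on $\beta,\rho,\lambda_1,\nu$ and may change from line to line. Put
$$w=u-\bar x,\qquad v_t=(t+1)(z_t-\bar x),\qquad s_t=(t+1)(z_t-x_{t+1}).$$
The algorithm becomes
$$v_{t+1}=v_t-s_t+w,\qquad v_1=x_1-\bar x+w.\tag{4}$$
Put also $g_t=(t+1)\hat g_t$, $h_{j,t}=(t+1)\hat h_{j,t}$ and $\sigma_t=\|g_t\|$. We regard $h_t=(h_{j,t})_j$ as an element of $H_2^M$ with the inner product $\sum_j\delta_j\langle\cdot,\cdot\rangle$, and set $F_t=(\sigma_t^2+\|h_t\|^2)^{1/2}$. Definition 1(i) gives
$$\nu F_t\le(t+1)R(z_t)\le F_t.\tag{5}$$
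By convention $z_0=\bar x$, and $v_0,\sigma_0,h_0,F_0$ are zero.

**Lemma 1.** *For $0\le m\le t$ with $t\ge1$,*
$$\langle g_t,v_t-v_m\rangle\ge\sigma_t\Big(\sigma_t-\frac{\sigma_m}\nu\Big),\qquad \langle A^*h_{j,t},v_t-v_m\rangle\ge\|h_{j,t}\|\Big(\|h_{j,t}\|-\frac{\|h_{j,m}\|}\nu\Big).$$
*In a normalized run, moreover, $\langle A^*h_{j,t},v_t-v_m\rangle\ge\langle h_{j,t},h_{j,t}-h_{j,m}\rangle$.*

**Proof.** Let $\mu=(m+1)/(t+1)$ and $x=\bar x+v_m/(t+1)=(1-\mu)\bar x+\mu z_m$. By convexity,
$$c_i(x)\le\mu\,c_i(z_m)_+\le\sigma_m/(t+1).\tag{6}$$
If $\sigma_t>0$, the subgradient inequality gives $\operatorname{dist}(x,C_{i_t,t})\le c_{i_t}(x)_+/\nu$. The first claim follows from (3) after multiplication by $(t+1)^2$. The second is proved in the same way.

In a normalized run, $Az_m$ has the same distance from $Q_j$ as from $Q_{j,m}\supset Q_j$, so the two projections agree. The point $y=(1-\mu)A\bar x+\mu P_{Q_j}Az_m$ therefore satisfies
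$$y=Ax-h_{j,m}/(t+1)\in Q_j.\tag{7}$$
Apply (3) to $Q_{j,t}$ with this $y$. $\square$

**Lemma 2.** *For $0\le m\le t$ with $t\ge1$, we have $\|s_t\|\le KF_t$, $\|v_t\|\le(t+1)D$, and*
$$2\langle s_t,v_t-v_m\rangle-\|s_t\|^2\ge F_t^2/K-KF_tF_m.\tag{8}$$

**Proof.** Definition 1(ii) gives $\rho\nu^2/2\le\tau_{j,t}\le\rho/(2\nu^2)$. Hence $T=\beta\sum_j\delta_j\tau_{j,t}(\sigma_t^2+\|h_{j,t}\|^2)$ lies between $F_t^2/K$ and $KF_t^2$. Convexity of the squared norm, as in [4], and (2) give
$$\|s_t\|^2\le\tfrac12\beta\rho\lambda_{\max}T\le2\beta\lambda_{\min}T.$$
Lemma 1 gives $\langle s_t,v_t-v_m\rangle\ge\lambda_{\min}T-KF_tF_m$. Since $\beta<1$, (8) follows. For $m=0$ it gives $\|v_t-s_t\|\le\|v_t\|$, and then (4) yields $\|v_t\|\le(t+1)D$. $\square$

The next lemma is the only place where the dimension is used.

**Lemma 3.** *Let $v_1,\dots,v_n\in\mathbb R^d$, $E_1,\dots,E_n>0$ and $K_1\ge1$. Suppose that, for $1\le m\le t<n$,*
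$$E_{t+1}\le K_1E_t,\qquad \|v_t-v_m\|^2-\|v_{t+1}-v_m\|^2\ge E_t/K_1-K_1E_m.\tag{9}$$
*Then $E_n\le K_2^{\,d}E_1$, where $K_2$ depends only on $K_1$.*

**Proof.** Let $\Theta=2K_1^3$. We may assume that $E_n>\Theta^2E_1$. Let $J$ be the largest integer with $\Theta^JE_1<E_n$. For $0\le j\le J$, let $t_j$ be the last index with $E_{t_j}\le\Theta^jE_1$. Then $t_j<n$, and
$$E_t\ge E_{t_j}>\Theta^jE_1/K_1\qquad(t\ge t_j).$$
In particular, the $t_j$ are strictly increasing. Put $y_j=v_{t_j}$ and, for $j<J$,
$$\Delta_j=\|y_{j+1}-y_j\|^2,\qquad W_j=\sum_{t_j\le t<t_{j+1}}E_t,\qquad T_j=\sum_{j\le i<J}\Delta_i.$$

Sum the second inequality of (9) over $t_j\le t<t_{j+1}$. With $m=t_j$ this gives $\Delta_j\le K_1W_j$. With $m=t_l$ and $l<j$ we have $K_1E_m\le E_t/(2K_1)$, so
$$\|y_j-y_l\|^2-\|y_{j+1}-y_l\|^2\ge\frac{W_j}{2K_1}\ge\frac{\Delta_j}{2K_1^2}.\tag{10}$$
Now sum (10) over $l<j<J$. We obtain $\Delta_l>0$ for $l\le J-2$, and $T_l\le\Theta'\Delta_l$ with $\Theta'=1+2K_1^2$. Hence $T_{l+1}\le(1-1/\Theta')T_l$.

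The vectors $e_j=y_j-y_J$ therefore satisfy
$$\|e_j\|\le\sum_{j\le i<J}\sqrt{T_i}\le2\Theta'\sqrt{T_j},\qquad \max\{\|e_j\|,\|e_{j+1}\|\}\ge\tfrac12\sqrt{T_j/\Theta'}.$$
Take an integer $p\ge2$. For each $i\ge0$ with $ip\le J-2$, select the longer of $e_{ip}$ and $e_{ip+1}$. This gives $k\ge(J-1)/p$ nonzero vectors. If $p$ is large in terms of $K_1$, each is at most half as long as the preceding one.

For $l<j$, (10) gives $\|e_l\|\le\|e_j-e_l\|$, that is, $\langle e_l,e_j\rangle\le\|e_j\|^2/2$. The Gram matrix $G$ of the selected vectors, scaled to unit length, thus satisfies $G_{ii'}\le2^{-|i-i'|-1}$ for $i\ne i'$. The positive entries of each row sum to at most $2$, and the sum of all entries is nonnegative. Consequently,
$$\operatorname{tr}G^2\le\sum_{i,i'}|G_{ii'}|\le4k.$$
Since $G$ has rank at most $d$, we get $k^2=(\operatorname{tr}G)^2\le d\operatorname{tr}G^2\le4dk$. Therefore $J\le4pd+1$ and $E_n\le\Theta^{4pd+2}E_1$. $\square$

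## 3. Feasibility Rates of the Half-Space Relaxation Projection Algorithm

**Theorem 1.** *Every normalized run of HSRPA satisfies*
$$R(z_n)\le K\min\{D\sqrt n,\ \Lambda+D\}\;n^{\gamma-1}\qquad(n\ge1),$$
*where $K$ depends only on $\beta$, $\rho$ and $\lambda_1$.*

**Proof.** Here $\tau_{j,t}=\rho/2$. Hence $s_t=ag_t+bBh_t$, where $Bh=\sum_j\delta_jA^*h_j$ and $\|B\|\le1$.

Fix $n$ and put $L=\min\{D\sqrt{n+1},\Lambda+D\}$, so that $\|w\|\le D\le L$. Let $r_0$ be a large constant depending only on $a$ and $b$, and put
$$\varepsilon_t=\frac{1-2\gamma}{2(n-t+r_0)}\qquad(0\le t\le n).$$
Define running averages by $\bar v_1=0$ and $\bar v_{t+1}=\bar v_t+\varepsilon_t(v_t-\bar v_t)$. Define $\bar\sigma_t$ and $\bar h_t$ in the same way. Then $(\bar v_t,\bar\sigma_t,\bar h_t)$ is a convex combination of the triples $(v_m,\sigma_m,h_m)$ with $0\le m<t$.

With $\bar F_t=(\bar\sigma_t^2+\|\bar h_t\|^2)^{1/2}$, we claim that
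$$\langle w,\bar v_t\rangle\le L\bar F_t+L^2\qquad(t\le n+1).\tag{11}$$
The left side is at most $(n+1)D^2$ by Lemma 2. Also, (6), (7) and convexity give $R(\bar x+\bar v_t/(n+1))\le\bar F_t/(n+1)$, so the left side is at most $\Lambda\bar F_t$ when $\Lambda<\infty$. This proves (11).

By (11), we can choose $K_0=K_0(a,b)>0$ such that
$$G_t:=\frac a2\bar\sigma_t^2+\frac b2\|\bar h_t\|^2-\langle w,\bar v_t\rangle+K_0L^2\ \ge\ \bar F_t^2/K+L^2.\tag{12}$$
Our Lyapunov function is
$$U_t=G_t+\frac{\varepsilon_{t-1}}{2(1-\varepsilon_{t-1})}\|X_t\|^2,\qquad X_t=v_t-\bar v_t+bB\bar h_t.$$

Fix $t\le n$, drop this index, and write
$$r=n-t+r_0,\quad\tilde\sigma=\sigma-\bar\sigma,\quad\tilde h=h-\bar h,\quad Y=(a\tilde\sigma^2+b\|\tilde h\|^2)^{1/2},\quad Z=a\bar\sigma+\|w\|.$$
By (4), $X_{t+1}=(1-\varepsilon)X-\hat s$, where $\hat s=ag+(1-\varepsilon)bBh-w$. Expanding and completing a square gives
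$$\frac{\|X_{t+1}\|^2}{2(1-\varepsilon)}\le\frac{1-\varepsilon}2\|X\|^2-\langle\hat s,v-\bar v\rangle+\frac{\|ag+(1-\varepsilon)bB\tilde h-w\|^2}{2(1-\varepsilon)}.\tag{13}$$
The last norm is at most $Z+a|\tilde\sigma|+b\|\tilde h\|\le Z+\sqrt{a+b}\,Y$. Averaging the inequalities of Lemma 1 gives
$$-\langle\hat s,v-\bar v\rangle\le-a\sigma\tilde\sigma-(1-\varepsilon)b\langle h,\tilde h\rangle+\langle w,v-\bar v\rangle.\tag{14}$$
From the definition of $G$,
$$\frac{G_{t+1}-G}{\varepsilon}=a\bar\sigma\tilde\sigma+b\langle\bar h,\tilde h\rangle-\langle w,v-\bar v\rangle+\frac\varepsilon2Y^2.\tag{15}$$
The right sides of (14) and (15) add up to
$$-Y^2+\frac\varepsilon2Y^2+\varepsilon b\langle h,\tilde h\rangle\le-(1-2\varepsilon)Y^2+\frac\varepsilon2\|\bar h\|^2.$$
By the Cauchy–Schwarz inequality,
$$\frac{(Z+\sqrt{a+b}\,Y)^2}{2(1-\varepsilon)}-(1-2\varepsilon)Y^2\le\frac{Z^2}{2(1-\varepsilon)-\frac{a+b}{1-2\varepsilon}}\le\frac{(1+K\varepsilon)Z^2}{2-a-b}.$$
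Here we used that $a+b<2$ and that $r_0$ is large. Combining these estimates with (13), we obtain
$$U_{t+1}\le G+\frac{\varepsilon(1-\varepsilon)}2\|X\|^2+\frac{\varepsilon(1+K\varepsilon)}{2-a-b}Z^2+K\varepsilon^2G.\tag{16}$$

By (11) and (12), $Z^2\le2aG+KL\sqrt G$. Since $1-2\gamma=(2-a-b)/(2-b)$, we also have
$$\frac{2a\varepsilon}{2-a-b}=\frac{2\gamma}r,\qquad \frac{\varepsilon_t(1-\varepsilon_t)(1-\varepsilon_{t-1})}{\varepsilon_{t-1}}\le1+\frac{2\gamma}r+\frac K{r^2}.$$
So the two parts of $U$ grow at the same rate, and (16) becomes
$$U_{t+1}\le\Big(1+\frac{2\gamma}r+\frac K{r^2}\Big)U_t+\frac{KL}r\sqrt{U_t}.$$
It follows that
$$\sqrt{U_{t+1}}\le\Big(1+\frac\gamma r+\frac K{r^2}\Big)\sqrt{U_t}+\frac{KL}r.$$

We have $U_1\le KL^2$, and the product of the factors in parentheses over the steps after $t$ is at most $Kr^\gamma$. Therefore
$$\max_{t\le n+1}\sqrt{U_t}\le KL\Big(n^\gamma+\sum_{t=1}^n(n-t+r_0)^{\gamma-1}\Big)\le KLn^\gamma.$$
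Finally, $\varepsilon_nF_n\le\bar F_{n+1}+\bar F_n$, and $\varepsilon_n$ is a constant. By (12), $F_n\le KLn^\gamma$, and (5) completes the proof. $\square$

**Theorem 2.** *Consider a $\nu$-regular run. Suppose either that $d=\dim H_1<\infty$, or that all $c_i$ and $q_j$ are affine and $d=N+M+1$. Then*
$$R(z_n)\le K^d\,\frac{\Lambda+D}{n}\qquad(n\ge1),$$
*where $K$ depends only on $\beta,\rho,\lambda_1,\nu$. Conversely, $R(z_n)=O(1/n)$ implies $\Lambda<\infty$.*

**Proof.** For the first claim we may assume that $0<L:=\Lambda+D<\infty$. By (5), $\psi_t:=LF_t-\langle w,v_t\rangle\ge0$. Put $E_t=F_t^2+\psi_t+L^2$. For $1\le m\le t$, (4) and Lemma 2 give
$$\begin{aligned}\|v_t-v_m\|^2-\|v_{t+1}-v_m\|^2&=2\langle s_t-w,v_t-v_m\rangle-\|s_t-w\|^2\\&\ge F_t^2/K-KF_t(F_m+L)-L^2+2\psi_t-2\psi_m\\&\ge E_t/K-KE_m.\end{aligned}$$

Lemma 1, applied to consecutive indices, gives $F_{t+1}\le K(F_t+\|v_{t+1}-v_t\|)$ for $t\ge0$. Moreover,
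$$\|v_{t+1}-v_t\|\le K(F_t+L),\qquad \psi_{t+1}\le\psi_t+LF_{t+1}+L\|v_{t+1}-v_t\|.$$
Hence $E_1\le KL^2$ and $E_{t+1}\le KE_t$. In both cases of the theorem, (4) shows that the $v_t$ lie in an affine space of dimension at most $d$. Lemma 3 gives $F_n^2\le E_n\le K^dL^2$, and the bound follows from (5).

Conversely, let $\bar F=\sup_tF_t<\infty$ and fix $x\in H_1$. By (3) and Definition 1, $\langle s_t,x-z_t\rangle\le K\bar F\,R(x)$. Summing (4) gives $nw=\sum_{t\le n}s_t+v_{n+1}-v_1$, so
$$\langle w,x-\bar x\rangle\le K\bar F\,R(x)+\frac{K\bar F}n\sum_{t\le n}\|z_t-\bar x\|+\frac{\|v_{n+1}-v_1\|}n\|x-\bar x\|.$$
The subdifferentials are bounded on bounded sets in both cases, so $z_t\to\bar x$ by [4]. The last two terms therefore tend to zero, and $\Lambda\le K\bar F$. $\square$

**Remark 1.**

i. The constant in Theorem 1 does not depend on $N$, $M$, the weights $\delta_j$ or the dimension. Neither theorem uses a Hoffman constant or any other error bound for $\Omega$.

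ii. Formally setting $a=1$ and $b=0$ turns $n^{\gamma-1/2}$ into the order $n^{-1/4}$ found in [11] for the unanchored method.

iii. For fixed $\beta\rho$, the exponent $\gamma$ increases with $\lambda_1$. For $\lambda_1=\lambda_2$, it tends to $1/2$ as $\beta\to1$ and $\rho\to4$. These parameters perform best in Example 1 of [4], but they have the weakest worst-case exponent.

## 4. Worst-Case Examples

In both examples $M=1$, $\bar x=0$, and each $c_i$ is a linear functional of norm one.

### 4.1. Optimality of the Exponent

**Theorem 3.** *Fix parameters satisfying (2), and let $0<\gamma'<\gamma$. There is a constant $K$, now also depending on $\gamma'$, with the following property. For every $n\ge2$ there is a normalized run in finite-dimensional spaces, with $n+2$ half-spaces $C_i$ and $Q_1=\{0\}$, such that*
$$D\le K/\sqrt n,\qquad\Lambda\le K,\qquad R(z_n)\ge n^{\gamma'-1}/K.$$
*Hence $\gamma$ cannot be lowered in either of the two bounds of Theorem 1.*

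The orbit will be the sum of a slow drift in $\ker A$ and a fast oscillation, which the second family amplifies.

**Proof.** Put $\vartheta=4\gamma'$, so that $\vartheta<2a/(2-b)$. Choose first a large integer $p$ and then a large integer $\ell$ such that, with $\zeta^2=\vartheta^2/\big(2(2-b-1/p)\big)$,
$$\zeta^2(2-b)^2+\frac{\vartheta^2}\ell<a\vartheta,\qquad \frac{\vartheta^2}\ell<\frac{\zeta^2(1-b)}p.\tag{17}$$
A large constant $r_0$ will be fixed in Step 2. All terms $O(1/r_0)$ below are uniform in $n$ and in the indices.

*Step 1: an auxiliary orbit.* Let $r=n+\ell+r_0$ and $\mu_t=1/(4(r-t))$ for $1\le t\le n+\ell$. Then $\mu_t\le1/(4r_0)$ and $\mu_{t+1}-\mu_t=4\mu_t\mu_{t+1}$. With orthonormal vectors $e_0,e_1,\dots$, put
$$w=\sqrt{\mu_1}\,e_0,\qquad \eta_t=w+\sum_{l=1}^{t-1}2\sqrt{\mu_l\mu_{l+1}}\,e_l-\sqrt{\mu_t/\mu_{t+1}}\;e_t\qquad(1\le t<n+\ell).$$
Direct computation gives
$$\langle\eta_t,w\rangle=\mu_1,\qquad\|\eta_t\|^2=1-3\mu_t,\qquad\langle\eta_t,\eta_m\rangle=-\mu_m\quad(m<t).$$
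Define $o_1=r_0w$, $S_1=r_0\mu_1$, and
$$o_{t+1}=o_t-\vartheta S_t\eta_t+w,\qquad S_{t+1}=(1+\vartheta\mu_t)S_t+\mu_1.$$
Then $1\le S_{t+1}/S_t\le1+2/r_0$ and $\langle w,o_t\rangle\le S_t$.

The difference $S_m-\langle\eta_t,o_m\rangle$ vanishes at $m=1$. From $m$ to $m+1$ it increases by $\vartheta S_m(\langle\eta_t,\eta_m\rangle+\mu_m)$. The last factor equals $0$ for $m<t$, $1-2\mu_t$ for $m=t$, and $\mu_m-\mu_t$ for $m>t$. Therefore $\langle\eta_t,o_m\rangle\le S_m$ for all $m$, and
$$\langle\eta_t,o_m\rangle=\begin{cases}S_m,&m\le t,\\ S_m\big(1-\vartheta+O(1/r_0)\big),&t<m\le t+\ell+p.\end{cases}\tag{18}$$
Since $1+\gamma'/x\ge(1+1/x)^{\gamma'}$ for $x>0$, we also have, once $r_0$ is fixed,
$$S_n\ge\mu_1\sum_{m=1}^{n-1}\Big(\frac{r-m}{r-n+1}\Big)^{\gamma'}\ge n^{\gamma'}/K.\tag{19}$$

*Step 2: smoothing and oscillation.* Let $H_2$ be spanned by further orthonormal vectors $f_1,\dots,f_{n+p}$, and let $A$ be the orthogonal projection onto $H_2$. For $t\le n+1$, put
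$$\chi_t=(-1)^t\frac{\zeta S_t}{\sqrt p}\sum_{j=0}^{p-1}f_{t+j},\qquad v^0_t=\frac1\ell\sum_{j=0}^{\ell-1}o_{t+j}+\chi_t.$$
For $t\le n$, the step that the first family must supply is
$$k_t:=v_t^0-bA^*Av_t^0+w-v^0_{t+1}=\frac\vartheta\ell\sum_{j=0}^{\ell-1}S_{t+j}\eta_{t+j}+(1-b)\chi_t-\chi_{t+1}.$$
The $\eta_t$ have norm at most one and pairwise negative inner products. Hence
$$\|k_t\|^2\le S_t^2\big(\vartheta^2/\ell+\zeta^2(2-b)^2+O(1/r_0)\big).\tag{20}$$

For $t,m\le n$, put $\Gamma(t,m)=\langle k_t,v_m^0\rangle/(S_tS_m)$ and $i=t-m$. Let $\phi(i)=(1-|i|/p)_+$. Let $\pi(i)$ be the fraction of pairs $(j,j')\in\{0,\dots,\ell-1\}^2$ with $j'-j>i$, so that
$$\pi(0)=\frac{\ell-1}{2\ell},\qquad\pi(i)\ge\pi(0)-\frac{|i|}\ell.$$
If $|i|>p$, the oscillating parts are orthogonal, and $\Gamma(t,m)\le\vartheta+O(1/r_0)$. If $|i|\le p$, then (18) gives
$$\Gamma(t,m)=\vartheta-\vartheta^2\pi(i)+(-1)^i\zeta^2\big[(1-b)\phi(i)+\phi(i+1)\big]+O(1/r_0).\tag{21}$$

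For $i=0$, the third term of (21) equals $\vartheta^2/2$. Thus $\Gamma(t,t)=\Gamma_0+O(1/r_0)$, where $\Gamma_0=\vartheta+\vartheta^2/(2\ell)$.

For $0<|i|\le p$, the third term is at most $\vartheta^2/2-\zeta^2(1-b)|i|/p$. Indeed, for even $i$ we have $\phi(i+1)\le1-1/p$, and for odd $i$ the term is nonpositive while the bound is nonnegative. Consequently,
$$\Gamma(t,m)\le\Gamma_0-|i|\Big(\frac{\zeta^2(1-b)}p-\frac{\vartheta^2}\ell\Big)+O(1/r_0).$$

By (17) and (20), we can now fix $r_0$ and a number $\Gamma_1\in(\vartheta,\Gamma_0)$, both independent of $n$, such that
$$\Gamma(t,m)<\Gamma_1<\Gamma(t,t)\quad(m\ne t),\qquad\|k_t\|^2<a\vartheta S_t^2,\qquad\langle w,v_t^0\rangle\le2S_t.$$
Define $\sigma_t>0$ by $a\sigma_t^2=\langle k_t,v_t^0\rangle$. Then
$$\sigma_t>\sqrt{\vartheta/a}\;S_t,\qquad\|k_t\|<a\sigma_t,\qquad\langle k_t,v^0_m\rangle<a\sigma_t\sigma_m\quad(m\ne t).\tag{22}$$

*Step 3: the constraints.* Take further orthonormal vectors $e'_0,\dots,e'_n$, and let $H_1$ be the span of all the vectors used. By (22), there are $\omega_t>0$ for which
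$$\xi_t=\frac{k_t+\omega_te'_t}{a\sigma_t}\qquad(1\le t\le n)$$
are unit vectors. Put $v_m=v_m^0-\sum_{t<m}\omega_te_t'$. For $m\le n$ we then have
$$\langle\xi_m,v_m\rangle=\sigma_m>\langle\xi_t,v_m\rangle\quad(t\ne m),\qquad v_{m+1}=v_m-a\sigma_m\xi_m-bA^*Av_m+w.\tag{23}$$
Let $\Lambda_0=1+2\sqrt{a/\vartheta}$, and add the two unit vectors
$$\xi_\pm=w/\Lambda_0\pm(1-\|w\|^2/\Lambda_0^2)^{1/2}e_0'.$$
They satisfy $\langle\xi_\pm,v_m\rangle\le2S_m/\Lambda_0<\sigma_m$.

Let the $c_i$ be the inner products with these $n+2$ unit vectors. Put $q_1=\|\cdot\|$, $u=w$ and $x_1=v_1-w$. Since $w=\frac{\Lambda_0}2(\xi_++\xi_-)$, we have $\bar x=0$ and $\Lambda\le\Lambda_0$. Also $D\le K\sqrt{\mu_1}\le K/\sqrt n$.

By (4) and (23), $v_1,\dots,v_n$ is the rescaled orbit of HSRPA, and the farthest half-space is unique at each of these steps. Finally, $R(z_n)\ge\sigma_n/(n+1)$, so (19) and (22) give the claim. $\square$

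### 4.2. Exponential Dependence on the Dimension

**Theorem 4.** *Fix parameters satisfying (2). For every $J\ge2$ there is a problem in $\mathbb R^{2J}$, with $2J$ half-spaces $C_i$, $D\le1$ and $\Lambda\le2$, whose runs are normalized and satisfy*
$$\sup_n\,(n+1)R(z_n)\ge(1+a^2/2)^J/K,$$
*however ties are broken.*

**Proof.** Take $A=I$ and $q_1\equiv-1$. Let $\Theta\ge2$ be a large constant depending only on $a$, and put $\epsilon_j=\Theta^{j-J-1}$. Take an orthonormal basis $e_1,\dots,e_J,f_1,\dots,f_J$, and set $e_{J+1}=0$. The normals form $J$ pairs:
$$\xi_j^\pm=\eta_j\pm\omega_jf_j,\qquad\eta_j=\epsilon_j(e_j-e_{j+1}),\qquad\omega_j=(1-\|\eta_j\|^2)^{1/2}.$$
Let $x_1=0$ and $u=\epsilon_1e_1=\sum_j\Theta^{1-j}\eta_j$. Then $\bar x=0$, $D\le1$ and $\Lambda\le2$.

Write $\ell_j=\langle\eta_j,v_t\rangle$ and $m_j=\omega_j|\langle f_j,v_t\rangle|$, and call $\ell_j+m_j$ the *value* of pair $j$. The algorithm uses a pair of largest value, and this value is $\sigma_t$ when it is positive. A step with pair $j<J$ and value $\sigma>0$ has the following effects.

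- With $\kappa=a\sigma\epsilon_j^2$, the number $\ell_j$ falls by $2\kappa$, $\ell_{j+1}$ rises by $\Theta\kappa$, and $\ell_{j-1}$ (if $j>1$) rises by $\kappa/\Theta$.
- The anchor adds $\epsilon_1^2$ to $\ell_1$.
- With $a_j=a\omega_j^2=a-O(\Theta^{-2})$, the number $m_j$ becomes $m_j^+=|m_j-a_j\sigma|$. Hence
$$a_j\ell_j-(1-a_j)m_j\le m_j^+\le\max\{m_j,a_j\ell_j\}.\tag{24}$$

Nothing else changes. Let $t_j$ be the first time that pair $j$ is used, and put $\Sigma_j=\sigma_{t_j}$.

*The first stage.* While only pair 1 has been used, the pairs $j\ge3$ have value zero, and
$$\ell_2=\Theta a\epsilon_1^2\sum_{l<t}\sigma_l,\qquad\ell_1+2\ell_2/\Theta=\epsilon_1^2t.$$
Thus $\sigma_t\ge\epsilon_1^2t/2$, while by (24) the value of pair 1 is at most $2\epsilon_1^2t$. So $\ell_2$ grows quadratically, and $t_2<\infty$. At that time
$$\Sigma_2=\ell_2\le\Theta(\epsilon_1^2t_2)^2\le4\Theta\Sigma_2^2,$$
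which gives $\Sigma_2\ge1/(4\Theta)$.

*The later stages.* Let $2\le j<J$. Assume that $t_j<\infty$, that no later pair has been used before $t_j$, and that $\Sigma=\Sigma_j\ge1/(4\Theta)$. At time $t_j$ we have $\ell_j=\Sigma$ and $m_j=0$. The earlier pairs have value at most $\Sigma$, and the later pairs have value zero.

Let $t>t_j$, and suppose that pair $j$ was used at all times in $[t_j,t)$, with values at least $\Sigma$. By (24), $m_j\le a_j\Sigma$ throughout, so these values are at most $2\Sigma$. Hence $\ell_{j+1}\le2\Sigma$ at time $t-1$, and $\ell_{j+1}\le3\Sigma$ at time $t$. The update rules now give, up to time $t$:

- $\ell_j\ge(1-6/\Theta)\Sigma$;
- the steps have added at most $3\Sigma/\Theta^2$ to $\ell_{j-1}$;
- $t-t_j\le3/(\Theta a\epsilon_j^2)$, so the anchor has added at most $3/(a\Theta^3)\le12\Sigma/(a\Theta^2)$ to $\ell_1$.

At time $t$, the earlier pairs therefore have value at most $(1+O(1/\Theta))\Sigma$. By the lower bound in (24), pair $j$ has value at least $(1+a^2-O(1/\Theta))\Sigma$. For large $\Theta$, it follows that $\sigma_t\ge(1+a^2/2)\Sigma$, and that the pair used at time $t$ is $j$ or $j+1$.

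Since $t-t_j$ is bounded, pair $j+1$ is eventually used, and $\Sigma_{j+1}\ge(1+a^2/2)\Sigma_j$. By induction, $\Sigma_J\ge(1+a^2/2)^{J-2}/(4\Theta)$. As $(t_J+1)R(z_{t_J})=\Sigma_J$, the theorem follows. $\square$

## 5. Conclusions

For normalized runs with anchor weights $1/(n+1)$ and constant parameters, the worst-case constraint violation of HSRPA decays with exponent exactly $1/2-\gamma$. With bounded multipliers the exponent is exactly $1-\gamma$. For regular runs in a fixed dimension, the rate is $O(1/n)$ if and only if $\Lambda<\infty$, and the worst-case constant is exponential in the dimension.

The example in Theorem 3 depends on $n$, and it determines the exponent but not the order up to a constant factor. The bases of the exponentials in Theorems 2 and 4 do not match. We have not determined the exponent when $AA^*\ne I$, where the step size varies along the orbit.

## References

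1. Censor, Y.; Elfving, T.; Kopf, N.; Bortfeld, T. The multiple-sets split feasibility problem and its applications for inverse problems. *Inverse Probl.* **2005**, *21*, 2071.
2. Yang, Q. The relaxed CQ algorithm solving the split feasibility problem. *Inverse Probl.* **2004**, *20*, 1261.
3. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K. Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **2012**, *28*, 085004.
4. Taddele, G.H.; Kumam, P.; Gebrie, A.G.; Sitthithakerngkiet, K. Half-space relaxation projection method for solving multiple-set split feasibility problem. *Math. Comput. Appl.* **2020**, *25*, 47.
5. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
6. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
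7. Gąsieniec, L.; Klasing, R.; Levcopoulos, C.; Lingas, A.; Min, J.; Radzik, T. Bamboo garden trimming problem. In *SOFSEM 2017*; Springer, 2017; pp. 229–240.
8. Kuszmaul, J. Bamboo trimming revisited: Simple algorithms can do well too. In *Proceedings of SPAA 2022*; arXiv:2201.07350.
9. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. *arXiv* **2026**, arXiv:2601.14451.
10. Barron, A.R.; Cohen, A.; Dahmen, W.; DeVore, R.A. Approximation and learning by greedy algorithms. *Ann. Statist.* **2008**, *36*, 64–94.
11. Zamani, M.; Glineur, F. Exact convergence rate of the subgradient method by using Polyak step size. *arXiv* **2024**, arXiv:2407.15195.
12. Shamir, O.; Zhang, T. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In *Proceedings of ICML 2013*.
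13. Zamani, M.; Glineur, F. Exact convergence rate of the last iterate in subgradient methods. *arXiv* **2023**, arXiv:2307.11134.
14. Harvey, N.J.A.; Liaw, C.; Plan, Y.; Randhawa, S. Tight analyses for non-smooth stochastic gradient descent. In *Proceedings of COLT 2019*.
15. Koren, T.; Segal, S. Open problem: Tight convergence of SGD in constant dimension. In *Proceedings of COLT 2020*.
16. Beretta, G.; Cesari, T.; Colomboni, R.; Paudice, A. Preprint on the dimension dependence of the last iterate of the subgradient method, 2026 (cited from memory; details not verified).
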